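# Linear Mode Connectivity Modulo Permutations via the Second Law of Thermodynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari, Sedghi, Saukh and Neyshabur conjectured that each trained copy of a wide network can be assigned one permutation of its neurons, after which any two copies are joined by a segment with no loss barrier. We disprove this conjecture at the standard output scale, for regularized Langevin dynamics at all times and for SGD with width-stable step sizes. For smooth activations and any fixed depth, the largest barrier grows polynomially with the width. The proof shows that the conjectured set of solutions is exponentially unlikely at initialization, and the second-law change of measure of Tsipory et al. keeps it unlikely during training. For one hidden layer we also treat two weaker forms of the conjecture. Permutations chosen separately for each network fail even on typical pairs, at all widths subexponential in the effective dimension of the data. For ReLU, a permutation chosen for the pair removes the training-loss barrier at polynomial width.

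## 1 Introduction

The segment between two independently trained networks usually passes through a region of high loss. Much of this barrier disappears when the neurons of one network are first reordered [1, 6, 14]. Entezari et al. [6] proposed an explanation: modulo permutations, the solutions found by training lie in a single basin.

Let $\mathcal P$ be the group of permutations of the neurons within each hidden layer. The *barrier* of a loss $\mathcal L$ between two networks is
$$B(\theta,\theta')=\sup_{\lambda\in[0,1]}\big[\mathcal L((1-\lambda)\theta+\lambda\theta')-(1-\lambda)\mathcal L(\theta)-\lambda\mathcal L(\theta')\big].$$

**Conjecture** ([6, Conjecture 1], paraphrased). *For every large enough width, there are a set $S$ of solutions, containing the trained network with high probability, and a rule $Q:S\to\mathcal P$, such that $B(Q(\theta)\theta,Q(\theta')\theta')\approx0$ for all $\theta,\theta'\in S$.*

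Sharma et al. [12] call this *strong* linear connectivity. In *weak* linear connectivity, the permutation may depend on the pair. The existing proofs of connectivity concern networks with independent neurons, the mean-field scale, or teacher–student models [6, 7, 18]. The counterexample in [1] is built by hand and is not an output of training. To our knowledge, neither form has been decided for trained networks at the standard scale.

The law of a trained network is rarely explicit, so we work with the law at initialization. Tsipory, Gaash, Harel, Srebro and Soudry [16] used the second law of thermodynamics to show that events which are exponentially rare at initialization stay rare under Langevin training. Their event was a degenerate tangent kernel. Ours is membership in $S$.

**Main contributions.**

- We disprove the conjecture. If the inputs have rank $k$ and there are $L<k/10$ hidden layers of width $m$, every rule leaves a barrier of order at least $m^{1-10L/k}$ (Theorem 4.1).
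- We show that, with one hidden layer, every rule also fails on typical pairs at subexponential width (Theorem 4.2).
- We prove weak connectivity for one-hidden-layer ReLU networks at a polynomial width that does not depend on the input dimension (Theorem 4.3). The two forms of connectivity are therefore exponentially separated.

**Notation.** We write $\gamma$ for the standard Gaussian law, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for operator and Hilbert-space norms. The positive constants $c,C$ never depend on $m$ and may change between lines. Limits are taken as $m\to\infty$.

## 2 Key technical tool: control of the trained law by a change of measure

**Definition 2.1 (Thermal training).** Given a training loss $\hat{\mathcal L}\ge0$ and $\beta>0$, *thermal training* is any time-homogeneous Markov process $(\theta_t)$ with $\theta_0\sim\gamma$ that leaves the measure $e^{-\beta\hat{\mathcal L}}\gamma$ invariant.

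The main example is regularized Langevin dynamics with a constant preconditioner $\Sigma\succ0$,
$$d\theta_t=-\Sigma\big(\nabla\hat{\mathcal L}(\theta_t)+\beta^{-1}\theta_t\big)\,dt+\sqrt{2\beta^{-1}\Sigma}\,dw_t .$$
Its well-posedness for smooth losses is treated in [16, App. F]. Metropolis-adjusted discretizations also qualify, and they need no smoothness.

The next lemma gives the two endpoint versions of the Rényi change of measure in [16, Lemma 2.1]. The entropy bound in (ii) is due to Harel et al. [8]. We combine it with Talagrand's inequality [15]: every law $p$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(p\|\gamma)$.

**Lemma 2.2 (Second law).** *Under thermal training, for every $t\ge0$:*

*(i) $\mathbb P(\theta_t\in E)\le\gamma(\hat{\mathcal L}>s)+e^{\beta s}\gamma(E)$ for every event $E$ and every $s>0$.*

*(ii) The law $p_t$ of $\theta_t$ satisfies $\mathrm{KL}(p_t\|\gamma)\le\beta\,\mathbb E_\gamma\hat{\mathcal L}$. Hence $\theta_t$ can be coupled with some $\theta^\circ\sim\gamma$ so that $\mathbb E|\theta_t-\theta^\circ|^2\le2\beta\,\mathbb E_\gamma\hat{\mathcal L}$.*

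*Proof.* (i) The restriction of $\gamma$ to $\{\hat{\mathcal L}\le s\}$ is dominated by the invariant measure $e^{\beta s}e^{-\beta\hat{\mathcal L}}\gamma$. Its evolution is therefore dominated by $e^{\beta s}\gamma$. The rest of $\gamma$ has mass $\gamma(\hat{\mathcal L}>s)$.

(ii) Up to an additive constant, $\mathrm{KL}(p_t\|\gamma)+\beta\,\mathbb E_{p_t}\hat{\mathcal L}$ is the divergence of $p_t$ from the invariant law. By data processing, it is at most its value at $t=0$. ∎

The process may move far from its own starting point. Part (ii) places it near a different Gaussian sample.

## 3 Model: deep neural network

Inputs lie on the unit sphere of $\mathbb R^d$. The parameters are $\theta=(W^1,\dots,W^L,v)$, and
$$u^0(x)=x,\qquad h^l(x)=W^lu^{l-1}(x),\qquad u^l(x)=\frac{\phi(h^l(x))}{\sqrt m},\qquad f(\theta;x)=\kappa\,v^\top u^L(x).$$
The activation $\phi$ is Lipschitz, and $0<\kappa=O(1)$. The standard scale is $\kappa=1$ and the mean-field scale is $\kappa=m^{-1/2}$. Rescaling a layer commutes with interpolation, so these coordinates cover both the standard and the NTK parameterization.

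**Losses.** The training loss is $\hat{\mathcal L}(\theta)=\frac1{2n}\sum_{i\le n}(f(\theta;x_i)-y_i)^2$. Labels are bounded by a constant, so $\mathbb E_\gamma\hat{\mathcal L}=O(1)$. Barriers are measured in $\mathcal L(\theta)=\frac12\mathbb E_{(x,y)\sim\mu}(f(\theta;x)-y)^2$, where $\mu$ is the training distribution or a test distribution.

**A Lipschitz bound.** Let $\mathcal C$ be the convex set on which $|v|\le4\sqrt m$ and $\|W^l\|\le4\sqrt m$ for all $l$. On $\mathcal C$, induction over the layers shows that $|u^l(x)|\le C$ and that $u^l(x)$ is $C/\sqrt m$-Lipschitz in $\theta$. Hence
$$|f(\theta;x)-f(\theta';x)|\le C\kappa\,|\theta-\theta'|\qquad(\theta,\theta'\in\mathcal C).\tag{1}$$

**Definition 3.1.** A random trained network $\theta$ is *$R$-close* if it can be coupled with some $\theta^\circ\sim\gamma$ so that $\mathbb P(|\theta-\theta^\circ|\le R)\to1$.

**Langevin dynamics.** By Lemma 2.2, thermal training is $R$-close at every time whenever $\beta=o(R^2)$.

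**SGD.** Take $\theta^\circ=\theta_0$ and consider minibatch steps $\theta_{s+1}=\theta_s-\eta_s\Sigma\nabla\hat{\mathcal L}_{\rm batch}(\theta_s)$ with $0\preceq\Sigma\preceq I$. This includes the standard parameterization with learning rates of order $1/m$.

Let $r_0$ be the largest initial residual. By (1), a step inside $\mathcal C$ has length at most $C\eta_s(r_0+|\theta_s-\theta_0|)$. The total displacement is thus at most $r_0\exp(C\sum_s\eta_s)$. For fixed data and a fixed training budget, SGD is therefore $R$-close for every $R\to\infty$. The usual convergence proofs give width-independent displacement bounds for training all the way to zero loss; see [10, App. G].

## 4 Linear connectivity of trained networks

The main theorem applies in either of two settings, with the data and the depth fixed.

- **(a)** $\phi$ is $C^2$ with $\phi''\ne0$ almost everywhere, as for tanh, erf, softplus and GELU. The loss is $\mathcal L=\hat{\mathcal L}$, and $k$ of the inputs are linearly independent.
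- **(b)** $\phi$ is ReLU and $L=1$. Under $\mu$, the input is uniform on the sphere and $\mathbb Ey^2<\infty$. Put $k=d-1$.

**Theorem 4.1 (There is no single basin).** *In either setting, let $k>10L$ and $\rho=m^{1/2-5L/k}$, and suppose $\kappa\rho\to\infty$. There are $c,C>0$ such that the following holds for all large $m$, with $b=c\kappa^2\rho^2$. If a set $S$ and a rule $Q:S\to\mathcal P$ satisfy*
$$\mathcal L(\theta)\le b\quad\text{and}\quad B\big(Q(\theta)\theta,Q(\theta')\theta'\big)\le b\qquad\text{for all }\theta,\theta'\in S,$$
*then $\gamma\{\theta:\operatorname{dist}(\theta,S)\le c\rho\}\le Ce^{-cm}$. Consequently:*

1. *Under thermal training, $\mathbb P(\theta_t\in S)\le C(1+\beta)/m$ for all $t\ge0$.*
2. *For every $c\rho$-close trained network, $\mathbb P(\theta\in S)\to0$.*

At $\kappa=1$ the tolerance $b$ tends to infinity. The conjecture therefore fails under any reading of "$\approx0$" and "high probability".

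The offending pairs in Theorem 4.1 may be rare, so one could ask only that most pairs be connected. For one hidden layer, this also fails at subexponential width. In the next two theorems the data may vary with $m$.

**Theorem 4.2 (Separate permutations fail on typical pairs).** *Let $L=\kappa=1$, and let $\phi$ be Lipschitz and not affine. Suppose $\mathbb E_\mu xx^\top\preceq I/k$ with $k/\ln m\to\infty$. Let $\theta,\theta'$ be the outputs of two independent $m^{1/8}$-close runs, and let each run choose its own permutation, $Q$ or $Q'$. Then for every $\varepsilon>0$,*
$$\limsup_{m\to\infty}\ \mathbb P\Big(\mathcal L\big(\tfrac13Q\theta+\tfrac23Q'\theta'\big)\le\varepsilon\Big)\le C\sqrt\varepsilon,$$
*where $C$ depends only on $\phi$.*

The two rules may differ, use the data, and be randomized. Since the bound holds for every sequence of rules, one can also condition on shared independent randomness. In particular, aligning both networks to a third network does not help.

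**Theorem 4.3 (A permutation chosen for the pair succeeds).** *Let $L=\kappa=1$, let $\phi$ be ReLU, and put $\Lambda=m^{1/100}$. Suppose $n\le\Lambda$ and $|x_i^\top x_l|\le1-1/\Lambda$ for $i\ne l$. Let $\theta,\theta'$ be the outputs of two independent $\Lambda$-close runs. With probability tending to one, some $\pi\in\mathcal P$ satisfies*
$$\max_{i\le n}\sup_{\lambda\in[0,1]}\big|f((1-\lambda)\theta+\lambda\pi\theta';x_i)-(1-\lambda)f(\theta;x_i)-\lambda f(\theta';x_i)\big|\le\Lambda^{-1}.$$
*If both training losses are $O(1)$, the training-loss barrier is then $O(\Lambda^{-1})$.*

The proofs are in Appendices A, B and C.

### 4.1 Proof outline

For Theorem 4.1, consider the $km$ preactivations of the last hidden layer on $k$ inputs. After all other coordinates are frozen, the sum of the outputs is strongly convex or strongly concave in a constant fraction of them. A set with no barriers has small diameter in these directions. For $\kappa=1$ and bounded loss, its Gaussian mass is about $m^{-km/10}$ at most, outside one exponentially rare event. The $(m!)^L$ permutations cannot make up for this, and Lemma 2.2 transfers the estimate to all times.

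For Theorem 4.2, reordering the neurons costs at most $m\ln m$ in relative entropy. This cost is spread over $k$ input directions. On a typical input, the reordered preactivations therefore remain close to independent Gaussians. We show that the discrepancy cannot cancel the order-one fluctuation of the interpolated output.

For Theorem 4.3, a transposition changes the interpolated outputs by order $m^{-1/2}$ and leaves the two endpoint functions unchanged. We select transpositions at random, with a bias that cancels the error along the whole segment.

### 4.2 Analysis of the results

| Permutation depends on | Required for | Outcome at $\kappa=1$ |
|---|---|---|
| One network | All pairs, as conjectured | False at every large width (Theorem 4.1) |
| One network | Typical pairs | False at subexponential width (Theorem 4.2) |
| Both networks | Typical pairs | True at polynomial width (Theorem 4.3) |

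**The networks do fit the data.** For activations such as tanh and nondegenerate data, [16, Theorem 5.1] bounds the limiting expected loss of Langevin dynamics by $O(n^2/\beta)$ when $m=\tilde\Omega(\beta n)$. For one hidden layer in the standard parameterization, the bound is $O(n/\beta)$. So Theorem 4.1 covers runs whose loss tends to zero. The same is true of Theorem 4.2: take $n=d$ orthonormal inputs, $\beta=n\ln n$ and $n^5\le m\le e^{o(n)}$.

**Weak versus strong connectivity.** Take ReLU, the same inputs, and $n^{100}\le m\le e^{o(n)}$. Theorems 4.2 and 4.3 then both apply to any method that fits the data while moving a distance $O(\sqrt n)$. Gradient descent on the output layer is the simplest example.

**Size and number of barriers.** On $\mathcal C$ the loss is $O(1+\kappa^2m)$. The barrier $\kappa^2m^{1-10L/k}$ is thus nearly the largest possible when $k\gg L$.

Now let $\kappa=1$ and $\beta=o(m)$, and call a set a basin if the loss is $O(1)$ on all its segments. By Proposition A.1 and Lemma 2.2(i), capturing half of the law of $\theta_t$ takes at least $m^{(k/10-L-o(1))m}$ basins, even modulo permutations.

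## 5 Discussion

**Earlier connectivity results.** Entezari et al. [6] proved that two untrained one-hidden-layer ReLU networks can be matched with output error $\tilde O(m^{-1/(2d+4)})$. Ferbach et al. [7] used optimal transport to treat mean-field training and deep networks with independent neurons. Their general width bounds are exponential in the dimension, and their lower bound concerns the matching of neurons rather than the loss. Zhan et al. [18] obtained a dimension-free rate in a teacher–student model.

Theorem 4.3 allows arbitrary labels and does not match neurons at all. Its permutation moves only $o(m)$ of them, so a vanishing training barrier need not indicate shared features. The expressive power of permuting weights was shown for a different problem in [2].

**Evidence about the strong form.** Sharma et al. [12] observed that barriers among three aligned networks decrease with width. Theorem 4.2 shows that, in our regime, aligning to a reference network cannot remove them at subexponential width. Liu et al. [11] showed that overparameterized losses are generally nonconvex near their minimizers. That local fact does not account for the $(m!)^L$ permuted copies of a basin, which is why a volume estimate is needed.

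**Origins of the arguments.** The transfer of rare events is the method of [16], which builds on [8]. Lemma B.1 is a nonlinear relative of the anti-concentration bounds for the Gap-Hamming problem [3, 13, 17]. The random selection in Appendix C is a form of Maurey's sampling argument.

**Neural network parameterizations.** Theorem 4.1 covers $\kappa=m^{-a}$ for every $0\le a<1/2$, once $k>10L/(1-2a)$. It stops at the mean-field scale $a=1/2$, where [7] proves connectivity for one hidden layer.

**Limitations and future work.** We do not treat SGD with step sizes large enough to move a typical neuron by order one. A version of the conjecture restricted to that regime remains open. For ReLU, our result at all widths concerns the test loss and one hidden layer. Theorems 4.2 and 4.3 are proved only for one hidden layer, and their exponents are not optimized.

## References

[1] S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: merging models modulo permutation symmetries. ICLR, 2023.

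[2] Y. Cai, G. Chen, Z. Qiao. Neural networks trained by weight permutation are universal approximators. *Neural Networks*, 2025.

[3] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[4] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[5] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[6] R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.

[7] D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.

[8] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. NeurIPS, 2025.

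[9] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[10] J. Lee, L. Xiao, S. Schoenholz, Y. Bahri, R. Novak, J. Sohl-Dickstein, J. Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. NeurIPS, 2019.

[11] C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.

[12] E. Sharma, D. Kwok, T. Denton, D. Roy, D. Rolnick, G. K. Dziugaite. Simultaneous linear connectivity of neural networks modulo permutation. ECML PKDD, 2024.

[13] A. Sherstov. The communication complexity of Gap Hamming Distance. *Theory of Computing*, 2012.

[14] S. P. Singh, M. Jaggi. Model fusion via optimal transport. NeurIPS, 2020.

[15] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[16] M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.

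[17] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.

[18] K. Zhan, P. Li, L. Wu. Analyzing the role of permutation invariance in linear mode connectivity. AISTATS, 2025.

## A Proof that there is no single basin

### A.1 Supporting proposition

Call a set $T$ *$b$-flat* if $\mathcal L((\theta+\theta')/2)\le b$ for all $\theta,\theta'\in T$, including $\theta=\theta'$. Write $T^R$ for its closed $R$-neighborhood. The standard concentration inequalities used below are in [9].

**Proposition A.1.** *In setting (a) or (b), there is an event $\mathcal G$ with $\gamma(\mathcal G^c)\le Ce^{-cm}$ such that, for every closed $b$-flat set $T$ and every $0\le R\le\sqrt m$,*
$$\gamma(\mathcal G\cap T^R)\le\Big(C\,\frac{1+\sqrt b+\kappa R}{\kappa\sqrt m}\Big)^{km/5}.$$

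*Proof.* Put $D=(1+\sqrt b+\kappa R)\sqrt m/\kappa$. We may assume that $D/m$ is smaller than a constant of our choice, since otherwise the claim is trivial.

**Step 1: a volume bound.** Let $F$ be $c$-strongly convex on a convex subset of $\mathbb R^N$. Let $A$ be a subset on which $|F((z+z')/2)|\le CD$ for all $z,z'\in A$. Then
$$\frac c8|z-z'|^2\le\frac{F(z)+F(z')}2-F\Big(\frac{z+z'}2\Big)\le2CD .$$
A ball of radius $r$ has volume at most $(2\pi er^2/N)^{N/2}$. Therefore
$$\operatorname{vol}(A)\le(CD/N)^{N/2}.\tag{2}$$

**Step 2: the event $\mathcal G$ in setting (a).** Let $x_1,\dots,x_k$ be linearly independent, and let $K^l$ be the Gram matrix of $u^l(x_1),\dots,u^l(x_k)$. Given the earlier layers, $K^l$ is an average of $m$ independent copies of $\phi(h)\phi(h)^\top$ with $h\sim N(0,K^{l-1})$.

The map $K\mapsto\mathbb E\phi(h)\phi(h)^\top$ is continuous. It preserves positive definiteness, because $\phi$ is continuous and nonconstant. Bernstein's inequality, applied layer by layer, gives a constant $\lambda_0>0$ such that
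$$\lambda_0I\preceq K^{L-1}\preceq\lambda_0^{-1}I\tag{3}$$
with probability at least $1-Ce^{-cm}$.

The open set $\{\phi''\ne0\}$ has full measure. It therefore contains a finite union $\Omega$ of disjoint compact intervals that has mass at least $0.95$ under $N(0,s)$ for every $s\in[\lambda_0,\lambda_0^{-1}]$. Choose $\tau>0$ with $\mathbb P(|v_j|\ge\tau)\ge0.95$.

Write $h_{ji}=h^L_j(x_i)$. Call the pair $(j,i)$ *active* if $|v_j|\ge\tau$ and $h_{ji}\in\Omega$. Let $\mathcal G$ be the event that:

- the bound (3) holds;
- at least $4km/5$ pairs are active;
- $|v|$ and all $\|W^l\|$ are at most $3\sqrt m$.

Given lower layers satisfying (3), the neurons $j$ are independent, and each pair is active with probability at least $0.9$. Hoeffding's inequality and the Gaussian operator-norm bound give $\gamma(\mathcal G^c)\le Ce^{-cm}$.

**Step 3: slicing.** Let $\theta,\theta'\in\mathcal G\cap T^R$. Their nearest points in $T$ lie in $\mathcal C$. By flatness and (1), the function
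$$F(\theta)=\frac{\sqrt m}\kappa\sum_{i\le k}f(\theta;x_i)=\sum_{j\le m}\sum_{i\le k}v_j\phi(h_{ji})$$
satisfies $|F((\theta+\theta')/2)|\le CD$.

Condition on the lower layers, on $v$, and on the components of the rows of $W^L$ orthogonal to all $u^{L-1}(x_i)$. We may assume (3). Now $\theta$ is an affine function of the array $(h_{ji})$, whose rows are independent $N(0,K^{L-1})$ vectors.

At each point of $\mathcal G$, there is a set $E$ of $N=\lceil2km/5\rceil$ active pairs on which $v_j\phi''(h_{ji})$ has a single sign. Record $E$, this sign, and the interval of $\Omega$ that contains each coordinate in $E$. There are at most $C^{km}$ possible records.

Fix a record, and condition also on the coordinates outside $E$. On the recorded box, either $F$ or $-F$ is $\tau\min_\Omega|\phi''|$-strongly convex. So the part of $\mathcal G\cap T^R$ in this box satisfies (2).

The conditional law of the coordinates in $E$ is Gaussian. Its precision matrix is a principal submatrix of the joint precision matrix, so its density is at most $(2\pi\lambda_0)^{-N/2}$. Integrating and summing over records gives
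$$\gamma(\mathcal G\cap T^R)\le C^{km}(CD/N)^{N/2}\le(CD/m)^{km/5}.$$

**Step 4: setting (b).** Let $w_j$ be the rows of $W^1$. We have $\mathbb E_x\phi(w^\top x)=c_d|w|$ for a constant $c_d>0$, and $|\mathbb E_xf|\le\mathbb E|y|+\sqrt{2\mathcal L}$.

Call neuron $j$ active if $|v_j|\ge\tau$, $|w_{j1}|\ge\tau$ and $|w_j|\le1/\tau$. Choose $\tau$ so that this has probability at least $0.9$. Let $\mathcal G$ require the same norm bounds as before and at least $4m/5$ active neurons. Then $\gamma(\mathcal G^c)\le Ce^{-cm}$. Moreover, $F=\sum_jv_j|w_j|$ is bounded by $CD$ at midpoints of $\mathcal G\cap T^R$.

Condition on $v$ and all $w_{j1}$. Record a set $E$ of $\lceil2m/5\rceil$ active neurons whose $v_j$ have the same sign, and condition on the other neurons. There are at most $2^m$ records, and $N=k|E|$ standard Gaussian coordinates remain.

On $\{|w_j|\le1/\tau\}$, the Hessian of $|w_j|$ in its last $k$ coordinates is at least $w_{j1}^2|w_j|^{-3}I\succeq\tau^5I$. So $F$ or $-F$ is $\tau^6$-strongly convex on a product of balls, and (2) gives the same bound. ∎

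### A.2 Conclusion

*Proof of Theorem 4.1.* The closure $T$ of $\{Q(\theta)\theta:\theta\in S\}$ is $2b$-flat. So is each of its $(m!)^L\le m^{Lm}$ permuted copies, and these copies cover $S$.

Apply Proposition A.1 to each copy, with $R=c\rho$. Since $\kappa\rho\to\infty$, for small $c$ and large $m$ the bound for one copy is at most
$$\big(e^{-1}m^{-5L/k}\big)^{km/5}=e^{-km/5}m^{-Lm}.$$
Summing over the copies and adding $\gamma(\mathcal G^c)$ proves the Gaussian estimate.

Assertion 1 follows from Lemma 2.2(i) with $s=cm/(2\beta)$, together with Markov's inequality. For assertion 2, if $\theta\in S$ and $|\theta-\theta^\circ|\le c\rho$, then $\operatorname{dist}(\theta^\circ,S)\le c\rho$. ∎

## B Proof of the lower bound for typical pairs

### B.1 Supporting lemma

We use the following covering bound [4, 5]. Let $\mathcal V$ be an $r$-dimensional space of functions on a probability space. The sets $\{R\ge0\}$, for $R\in\mathcal V$, have VC dimension at most $r$. They admit an $\epsilon$-net of size $(C/\epsilon)^{Cr}$, where distance is the probability of the symmetric difference.

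**Lemma B.1.** *Let $g:\mathbb R^2\to\mathbb R$ be Lipschitz and not of the form $g_1(s)+g_2(t)$. There is $C=C(g)$ such that, for each $a\in(0,1)$, the following holds for some $\delta>0$ and all large $N$.*

*Let $\omega,\omega'$ be independent, and let $z(\omega)$ and $z'(\omega')$ be standard Gaussian in $\mathbb R^N$. Let $X(\omega)$ and $Y(\omega')$ take values in a separable Hilbert space, with $\|X\|^2,\|Y\|^2\le\delta N$. Then for all constants $c_j$ with $1/10\le|c_j|\le10$ and all $y\in\mathbb R$,*
$$\mathbb P\Big(\Big|\sum_{j\le N}c_jg(z_j,z_j')+\langle X,Y\rangle-y\Big|\le a\sqrt N\Big)\le Ca .$$

*Proof.* Put $\epsilon=a^3$ and take $\delta\le\epsilon$. Write $\mathbb E'$ and $\mathbb P'$ for integration over $\omega'$ alone.

**Step 1: reduction to low rank.** The operator $\mathbb E[Y\otimes Y]$ has trace at most $\delta N$. Let $\Pi$ project onto its eigenspaces with eigenvalue greater than $1$. Then $\Pi$ has rank at most $\delta N$, and by independence
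$$\mathbb E\langle X,(I-\Pi)Y\rangle^2\le\mathbb E\|X\|^2\le\delta N .$$
So this part of $\langle X,Y\rangle$ exceeds $a\sqrt N$ in absolute value with probability at most $a$.

Write $g(s,t)=\bar g(s,t)+g_1(s)+g_2(t)$, where $\bar g$ has zero Gaussian mean in each variable separately. Then $\bar g$ is Lipschitz and nonzero. Put
$$U=N^{-1/2}\sum_jc_j\bar g(z_j,z_j').$$

Collect the terms from $g_1$, $g_2$, $\langle X,\Pi Y\rangle$ and $y$ into $-\sqrt N\,R(\omega,\omega')$. For every $\omega$, the function $R(\omega,\cdot)$ lies in one fixed space $\mathcal V$, which contains the constants and has dimension at most $\delta N+2$. Since $\mathbb EU^2\le C$, it suffices to prove
$$\mathbb P\big(|U-R|\le2a,\ |U|\le1/a\big)\le Ca.\tag{4}$$

**Step 2: discretization.** Cover $[-3/a,3/a]$ by $O(a^{-2})$ disjoint half-open intervals $I_l$ of length $a$. Choose smooth functions $\psi_l:\mathbb R\to[0,1]$ with $|\psi_l'|\le2/a$, equal to $1$ within distance $2a$ of $I_l$ and to $0$ beyond distance $3a$.

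Each event $\{\omega':R(\omega,\omega')\in I_l\}$ is a difference of two sets of the kind in the covering bound. These events therefore have an $\epsilon$-net $\mathcal N$ of size $(C/\epsilon)^{C(\delta N+2)}$ that does not depend on $\omega$. For $E\in\mathcal N$, put
$$H_{l,E}(z)=\mathbb E'[\psi_l(U)\mathbf 1_E].$$

**Step 3: the mean of $H_{l,E}$.** Given $z'$, the variable $U$ is a normalized sum of independent centered terms with bounded third absolute moments. By the law of large numbers, its conditional variance is at least $c$, outside an event of probability $\epsilon$. For large $N$, the Berry–Esseen theorem gives
$$\mathbb EH_{l,E}\le Ca\,\mathbb P'(E)+\epsilon.$$

**Step 4: concentration of $H_{l,E}$.** For almost every $z$,
$$\partial_jH_{l,E}(z)=c_jN^{-1/2}\,\mathbb E'\big[\psi_l'(U)\mathbf 1_E\,\partial_1\bar g(z_j,z_j')\big].$$
Under $\mathbb P'$, the variables $\partial_1\bar g(z_j,z_j')$ are independent, centered and bounded. Bessel's inequality gives $|\nabla H_{l,E}|^2\le C/(a^2N)$.

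By Gaussian concentration, $H_{l,E}$ exceeds its mean by $\epsilon$ with probability at most $e^{-ca^2\epsilon^2N}$. Take $\delta$ small in terms of $a$, and $N$ large. A union bound then shows that, with probability at least $1-a$, this happens for no pair $(l,E)$.

On that event, the $\mathbb P'$-probability in (4) is at most
$$\sum_l\mathbb E'\big[\psi_l(U)\mathbf 1\{R\in I_l\}\big]\le\sum_l\big(Ca\,\mathbb P'(R\in I_l)+C\epsilon\big)\le Ca.\qquad∎$$

### B.2 Conclusion

*Proof of Theorem 4.2.* Carry out the following constructions separately for the two runs, so that they remain independent. Primes denote the second run.

**Step 1: the cost of reordering.** Let $\theta^\circ\sim\gamma$ be as in Definition 3.1. Write $Q\theta=(W,v)$ and $Q\theta^\circ=(W^\circ,v^\circ)$. For every event $E$,
$$\mathbb P(Q\theta^\circ\in E)\le\sum_{\pi\in\mathcal P}\mathbb P(\pi\theta^\circ\in E)=m!\,\gamma(E).$$
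So the law of $Q\theta^\circ$ has divergence at most $m\ln m$ from $\gamma$. By the chain rule, the same bound holds on average for the law of $W^\circ$ given $v^\circ$.

Apply Talagrand's inequality conditionally on $v^\circ$. On an extended probability space, we obtain a standard Gaussian matrix $Z$, independent of $v^\circ$, with $\mathbb E|W^\circ-Z|^2\le2m\ln m$. Hence
$$\mathbb E_\mu\mathbb E|(W^\circ-Z)x|^2\le\frac{2m\ln m}k .$$

Outside a set of inputs of $\mu$-measure $o(1)$, both runs therefore satisfy $\mathbb E|(W^\circ-Z)x|^2\le m\sqrt{(\ln m)/k}$. Fix such an input $x$ and any label $y$. All estimates below are uniform in this choice.

Put $z=Zx$, $p_j=(v_j,(Wx)_j)$ and $p_j^*=(v_j^\circ,z_j)$. With probability $1-o(1)$,
$$\sum_j|p_j-p_j^*|^2=o(m),\qquad\sum_j\big(|p_j|^8+|p_j^*|^8\big)\le Cm.\tag{5}$$
The second bound uses $|\theta-\theta^\circ|^8\le m$, the law of large numbers, and the fact that sums over neurons do not depend on their order.

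**Step 2: a factorization.** Define $g(s,t)=\phi((s+2t)/3)$ and
$$G\big((v,s),(v',t)\big)=\frac{v+2v'}3\,g(s,t).$$
The output of the interpolated network at $x$ is $\bar f(x)=m^{-1/2}\sum_jG(p_j,p_j')$. Since $\phi$ is continuous and not affine, $g$ is not of the form $g_1(s)+g_2(t)$.

The function $\phi(u)/(u+\mathrm i)^2$ and its derivative are square integrable. Its Fourier transform $\chi$ is therefore integrable, and
$$\phi(u)=(u+\mathrm i)^2\int\chi(\xi)e^{\mathrm i\xi u}\,d\xi .$$
Substitute $u=(s+2t)/3$, expand the polynomial factor of $G$, and take real parts. This gives $G(p,p')=\langle\Phi(p),\Psi(p')\rangle$, where $\Phi$ and $\Psi$ are continuous maps into a finite direct sum of copies of $L^2(|\chi|\,d\xi)$. Their norms at $p$ are at most $C(1+|p|)^3$.

By this growth bound and uniform continuity on compact sets, for every $\epsilon>0$,
$$\|\Phi(p)-\Phi(q)\|^2\le\epsilon(1+|p|^8+|q|^8)+C_\epsilon|p-q|^2.$$
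The same holds for $\Psi$.

Write $\boldsymbol\Phi=(\Phi(p_j))_j$ and $\boldsymbol\Phi^*=(\Phi(p_j^*))_j$. Define $\boldsymbol\Psi$ and $\boldsymbol\Psi^*$ likewise from the second run. By (5), with probability $1-o(1)$ all four have norm $O(\sqrt m)$, and the two differences have norm $o(\sqrt m)$. For $\sigma>0$, set
$$X=\big(\sigma^{-1}(\boldsymbol\Phi-\boldsymbol\Phi^*),\ \sigma\boldsymbol\Phi^*\big),\qquad Y=\big(\sigma\boldsymbol\Psi,\ \sigma^{-1}(\boldsymbol\Psi-\boldsymbol\Psi^*)\big).$$
With $c_j=(v_j^\circ+2v_j'^\circ)/3$, we obtain
$$\sqrt m\,\bar f(x)=\sum_jc_jg(z_j,z_j')+\langle X,Y\rangle.\tag{6}$$

Given $\delta>0$, choose $\sigma$ small enough that $\|X\|^2,\|Y\|^2\le\delta m/2500$ with probability $1-o(1)$. Redefine each of $X$ and $Y$ as zero when its own bound fails. Each still depends on one run only, and (6) holds with probability $1-o(1)$.

**Step 3: anti-concentration.** Both $|v^\circ|$ and $|v'^\circ|$ equal $(1+o(1))\sqrt m$ in probability. So with probability $1-o(1)$, we have $\sum_jc_j^2\ge0.09m$ and $\sum_jc_j^4\le4m$. Then the set $J=\{j:1/10\le|c_j|\le10\}$ carries at least $0.04m$ of the sum of squares, and $|J|\ge m/2500$.

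Condition on $v^\circ$ and $v'^\circ$, and then on $z_j,z_j'$ for $j\notin J$. The two runs remain independent, and the coordinates of $z,z'$ in $J$ remain standard Gaussian. Apply Lemma B.1 with $N=|J|$ and with $50a$ in place of $a$. For every fixed $a>0$, this gives
$$\mathbb P(|\bar f(x)-y|\le a)\le Ca+o(1).$$

Now integrate over $\mu$. If the interpolated network has loss at most $\varepsilon$, then $|\bar f(x)-y|\le2\sqrt\varepsilon$ on a set of $\mu$-measure at least $1/2$. Taking $a=2\sqrt\varepsilon$ and applying Markov's inequality proves the theorem. ∎

## C Proof of pairwise connectivity

### C.1 Setting

Put
$$\ell=\ln m,\qquad\zeta=\Lambda^{-6},\qquad\eta=\Lambda^{-9},\qquad\nu=\Lambda^{10},\qquad A=\Lambda^{34},$$
and recall that $\sqrt m=\Lambda^{50}$. For neurons $a=(v,w)$ and $a'=(v',w')$, define
$$G(a,a')_i(\lambda)=\big((1-\lambda)v+\lambda v'\big)\,\phi\big(((1-\lambda)w+\lambda w')^\top x_i\big).$$
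We regard $G(a,a')$ as an element of the Sobolev space $H^1([0,1];\mathbb R^n)$, whose norm controls the supremum norm $\|\cdot\|_\infty$. For independent Gaussian neurons, $\mathbb EG=0$ and $\mathbb E\|G\|^2\le Cn$.

Let $a_j,a_j'$ be the trained neurons, and let $a_j^\circ,a_j'^\circ$ be the independent Gaussian neurons coupled with them. Put $\Delta_j=|a_j-a_j^\circ|+|a_j'-a_j'^\circ|$. With probability $1-o(1)$, all of the following hold.

1. $\sum_j\Delta_j^2\le4\Lambda^2$.
2. All Gaussian output weights, and all Gaussian preactivations on the data, are at most $\ell$ in absolute value.
3. $\|m^{-1/2}\sum_jG(a_j^\circ,a_j'^\circ)\|\le\Lambda$.
4. For every $i$ and $\lambda$, at most $C\zeta m$ of the interpolated Gaussian preactivations lie in $[-\zeta,\zeta]$.

Item 3 is Markov's inequality. For item 4, apply Chernoff's bound to the interval $[-3\zeta,3\zeta]$ on a grid of values of $\lambda$ with spacing $\zeta/\ell$, and then use item 2. We work on this event.

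### C.2 The error before permuting

Let $r_i(\lambda)$ be the expression inside the absolute value in Theorem 4.3 when $\pi$ is the identity. It vanishes at $\lambda=0$ and $\lambda=1$. We claim that
$$\|r\|_\infty\le C\ell\Lambda,\qquad|r_i(\lambda)-r_i(\lambda')|\le C\ell^2\Lambda^{-2}\quad\text{whenever }|\lambda-\lambda'|=O(\eta).\tag{7}$$

By item 3, the Gaussian networks contribute $O(\Lambda)$ to the first quantity and $O(\Lambda\sqrt\eta)$ to the second. Replacing a Gaussian neuron by a trained one changes its term by at most $C\Delta_j(\ell+\Delta_j)$. With item 1, this proves the first bound.

For the second bound, fix $i$ and $j$. Write the interpolated output weight and preactivation as $v^\circ+\alpha$ and $h^\circ+\iota$. The functions $\alpha$ and $\iota$ are affine in $\lambda$, with values and slopes bounded by $\Delta_j$. Let $\sigma$ be the ramp that rises linearly from $0$ to $1$ on $[-\zeta,\zeta]$. Then
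$$(v^\circ+\alpha)\phi(h^\circ+\iota)-v^\circ\phi(h^\circ)=\alpha\phi(h^\circ+\iota)+v^\circ\iota\,\sigma(h^\circ)+e,$$
where $|e|\le\ell\big(\Delta_j\mathbf 1\{|h^\circ|\le\zeta\}+\Delta_j^2/\zeta\big)$.

Sum over $j$ and divide by $\sqrt m$. The first two terms give a function of $\lambda$ with Lipschitz constant at most $C\ell^2\Lambda/\zeta$. By items 1 and 4, the errors total at most
$$C\ell\big(\Lambda\sqrt\zeta+\Lambda^2/(\zeta\sqrt m)\big)\le C\ell\Lambda^{-2}.$$
This proves (7).

### C.3 The effect of a transposition

Group the indices into $M=\lfloor m/2\rfloor$ disjoint pairs $p=(j,j')$. Exchanging the two neurons of pair $p$ in the second network adds $\xi_p/\sqrt m$ to $r$, where
$$\xi_p=G(a_j,a'_{j'})+G(a_{j'},a'_j)-G(a_j,a'_j)-G(a_{j'},a'_{j'}).$$
Define $\xi_p^\circ$ in the same way from the Gaussian neurons. The $\xi_p^\circ$ are independent, identically distributed and centered, with $\mathbb E\|\xi_p^\circ\|^2\le Cn$.

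Reparameterize the segment by writing $(1-\lambda,\lambda)=s(\vartheta)(\cos\vartheta,\sin\vartheta)$ for $\vartheta\in[0,\pi/2]$. This change of variable is bi-Lipschitz, and $s$ is smooth with values in $[2^{-1/2},1]$. For $\varphi\in[\eta,\pi/2-\eta]$, put
$$q_p(i,\varphi)=\frac{\operatorname{sgn}v_j^\circ+\operatorname{sgn}v_{j'}'^\circ}2\,\cos\Big(\nu\big(\cos\varphi\,w_j^\circ+\sin\varphi\,w_{j'}'^\circ\big)^\top x_i\Big),\qquad\Xi(i,\varphi)=\mathbb E\big[q_p(i,\varphi)\,\xi_p^\circ\big].$$

For standard Gaussians $Z,Z'$ with correlation $t$, let
$$H(t)=\mathbb E[\phi(Z)\cos(\nu Z')]=e^{-\nu^2(1-t^2)/2}\,\mathbb E[\phi(Z)\cos(\nu tZ)].$$

We evaluate $\Xi$ term by term. The second term of $\xi_p^\circ$ is centered and independent of $q_p$. The third and fourth terms each share only one neuron with $q_p$. Averaging $q_p$ over its other neuron produces a factor $e^{-\nu^2\sin^2\varphi/2}$ or $e^{-\nu^2\cos^2\varphi/2}$, and $\nu\eta=\Lambda$. Hence
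$$\Xi(i,\varphi)_l(\vartheta)=\frac{s(\vartheta)}{\sqrt{2\pi}}\,H\big(\cos(\vartheta-\varphi)\,x_i^\top x_l\big)+O(e^{-c\Lambda^2}).\tag{8}$$
The main term is also $O(e^{-c\Lambda^2})$ unless $i=l$ and $|\vartheta-\varphi|\le\eta$.

Repeated integration by parts gives $\mathbb E[\phi(Z)\cos(uZ)]=-(2\pi)^{-1/2}u^{-2}+O(u^{-4})$ as $u\to\infty$. Thus $-H(\cos u)$ is positive for $|u|\le\eta$, and is at least $c\nu^{-2}$ for $|u|\le1/\nu$. It follows that
$$I_0:=-\int_{-\eta}^\eta H(\cos u)\,du\ge c\nu^{-3}.$$

Define weights on $[\eta,\pi/2-\eta]$ by
$$g_i(\varphi)=\frac{\sqrt{2\pi}\;r_i(\varphi)}{I_0\,s(\varphi)}.$$
By (7), $|g_i|\le\Lambda^{32}$ for large $m$.

By (8), integrating $g$ against $\Xi$ gives $-s$ times a local average of $r/s$ over a window of radius $\eta$, up to a negligible error. Within $2\eta$ of an endpoint, both this quantity and $r$ are $O(\ell^2\Lambda^{-2})$, because $r$ vanishes at the endpoints. So (7) yields
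$$\Big\|r+\sum_i\int g_i(\varphi)\,\Xi(i,\varphi)\,d\varphi\Big\|_\infty\le C\ell^2\Lambda^{-2}.\tag{9}$$

### C.4 Conclusion

*Proof of Theorem 4.3.* Put $T_p=\sum_i\int g_i(\varphi)q_p(i,\varphi)\,d\varphi$, so that $|T_p|\le A$. Given the networks, perform the transpositions independently, using probability $(\sqrt m/M)(A+T_p)\in[0,1]$ for pair $p$. Three errors separate the resulting change in $r$ from the sum of integrals in (9).

*Sampling of the neurons.* The conditional mean of $m^{-1/2}\sum_{p\text{ selected}}\xi_p^\circ$ is $M^{-1}\sum_p(A+T_p)\xi_p^\circ$. Its distance from $\sum_i\int g_i\,\Xi\,d\varphi$ is at most
$$A\Big\|\frac1M\sum_p\xi_p^\circ\Big\|+\Lambda^{32}\sum_i\int\Big\|\frac1M\sum_pq_p(i,\varphi)\xi_p^\circ-\Xi(i,\varphi)\Big\|\,d\varphi .$$
This bound does not involve $g$, so the dependence of $g$ on the neurons is harmless. Its expectation is at most $CA\sqrt{n/m}\le C\Lambda^{-15}$.

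*Random selection.* The conditional variance of the same sum is at most $CAm^{-3/2}\sum_p\|\xi_p^\circ\|^2$. The expectation of this bound is at most $CAn/\sqrt m\le C\Lambda^{-15}$.

*Trained versus Gaussian neurons.* With $\Delta_p=\Delta_j+\Delta_{j'}$, we have $\|\xi_p-\xi_p^\circ\|_\infty\le C\Delta_p(\ell+\Delta_p)$. The conditional expectation of the total error is at most
$$\frac{CA}m\big(\ell\Lambda\sqrt m+\Lambda^2\big)\le C\ell\Lambda^{-15}.$$

By Markov's inequality, all three errors are at most $\Lambda^{-2}$ with probability $1-o(1)$. By (9), the error after permuting is then $O(\ell^2\Lambda^{-2})$, which is at most $\Lambda^{-1}$ for large $m$. The barrier bound follows because the squared loss is convex and locally Lipschitz in the outputs. ∎
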